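\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ent}{ent}

\title{Earliest speciation of log-concave classes in generative Diffusion Models:\\[1mm] sharp bounds via Gaussian tilts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diffusion model, a density speciation occurs when the noised density acquires a new mode. For Gaussian classes, the means and covariances bound, independently of the dimension $d$, both the noise level at which this can happen and the response of a single mode to score errors. In this work we determine how far these bounds extend to log-concave classes. Among finite mixtures of isotropic log-concave classes, we show that the largest noise variance at which a second mode can exist is $(1+o(1))(\Theta d/16)^{2/5}$ as $d\to\infty$, where $\Theta$ is the optimal constant in the thin-shell inequality. Two equally weighted classes attain this level, although they have the same mean and covariance and the noisy sample carries almost no information on its class. We then consider a single isotropic log-concave class, in dimension $d\ge3$ and at any noise variance $\eta$. The worst-case gain from a score error to the displacement of the mode is $\eta\exp\bigl(d^2/(\eta(1+\eta)^4)\bigr)$, up to universal constants in the exponent and in front. At $\eta=1$, a constant score error of size $e^{-cd^2}$ can move the mode by a distance of order $d$.
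\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model generates data by following the densities $p_\eta=p_0*\mathcal N(0,\eta I_d)$ from large to small noise variance $\eta$. The stages at which the structure of the data law $p_0$ reappears are called speciations~\cite{RA,BBBM}. They can be defined through the commitment of a trajectory to a class, or through the geometry of $p_\eta$; see~\cite{GBMB} for the distinction. We are concerned with the geometric notion.

\medskip
\noindent Causin and Marta~\cite{CM} describe a density speciation as a degeneracy of the Hessian of $\log p_\eta$, reduce it to a scalar equation, and compute its response to score errors. Log-concave classes are a natural setting for their theory. The bound on the critical subspace in~\cite[Sect.~6]{CM} needs only that the posterior covariance of each class be smaller than $\eta$, and the ridgeline reduction of~\cite{CM2} covers strictly log-concave pairs.

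Two quantitative points are left open in this setting. The first is where speciation can begin. The numerical search in~\cite[Sect.~8]{CM} starts at twice the top eigenvalue of the data covariance, the scale suggested by~\cite{BBBM}. The general guarantee, that $p_\eta$ is unimodal once $\sqrt\eta$ exceeds half the diameter of the support (see~\cite{Boz}), requires $\eta$ of order at least $d$ for isotropic data. The second point is the behavior after the last speciation. In~\cite[Sect.~7]{CM} the mode of a Gaussian class of unit variance is shown to respond to score errors with gain about $1+\eta$, and it is remarked that uniform stability persists for a log-concave cluster. How this uniformity depends on the dimension is not addressed.

\medskip
\noindent The posterior of a class is a Gaussian tilt of that class, and the closest earlier results concern such tilts. Bizeul~\cite[Prop.~44]{Biz}, with an example suggested by Klartag, showed that a tilt can enlarge a directional variance by a power of $d$. Gao, Ji and Liu~\cite{GJL} found the sharp order $d^{2/5}$ for radial tilts of isotropic laws. The exponent $2/5$ is therefore theirs. Two of our devices also have precedents in these works: the comparison of a tilt with the original law through a divergence, and the coupling of one coordinate to the norm of the others. Brazitikos and Milman~\cite{BM} used tilts to derive small-ball deviation bounds from the thin-shell theorem, and our Lemma~\ref{lem:height} is a version of their estimate. Shifted tilts are studied in~\cite{KV}.

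The order of the posterior variance does not settle our two questions. For one log-concave class this variance never exceeds $\eta$, so a second mode requires the posterior \emph{means} of the classes to move apart. The gain, in turn, depends on \emph{how close} the variance comes to $\eta$.

\medskip
\noindent We prove the following results.
\begin{itemize}
\item \emph{Earliest speciation, with its exact constant.} Consider finite mixtures of log-concave classes with covariances at most $I_d$ and means of norm at most $rd^{1/5}$, with $r\ge0$ fixed. As $d\to\infty$, the largest possible first speciation level is $(s_r^2+o(1))d^{2/5}$, where $s_r^4(s_r-r)=\Theta/16$ and $\Theta$ is the optimal thin-shell constant (Theorem~\ref{thm:main}). With the value $\Theta=8$ of Chen and Klartag~\cite{CK}, this is $(1+o(1))(d/2)^{2/5}$ for $r=0$. The constant comes from a midpoint inequality for the log-Laplace transform, which gains a factor two over the entropy bound.
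\item \emph{A bound in every dimension.} For the same classes with means of norm at most $\rho$ and covariance traces at most $R\ge1$, there is a single critical point whenever $\sqrt\eta\ge\rho+CR^{1/5}$ (Proposition~\ref{prop:finite}).
\item \emph{Worst-case gain of a single mode.} For one isotropic log-concave class, $d\ge3$ and $\eta>0$, the logarithm of the largest possible value of $\|(\eta\nabla^2\log p_\eta)^{-1}\|$ at the mode has order $d^2/(\eta(1+\eta)^4)$, up to an additive constant (Theorem~\ref{thm:gain}). This normalized gain is thus bounded uniformly in the class and in $d$ exactly when $\eta$ has order at least $d^{2/5}$.
\end{itemize}

\noindent Structure of the paper. Section~\ref{sec:setting} fixes the notation and lists the results we quote. Section~\ref{sec:posterior} determines how far the posterior of one class can move. Section~\ref{sec:first} deduces the first speciation level, Section~\ref{sec:gain} treats score errors, and Section~\ref{sec:discussion} discusses the limits of the results. Appendix~\ref{app} contains the proof of Lemma~\ref{lem:height}.

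\section{Noised densities and log-concave classes}\label{sec:setting}

\subsection{Posterior identities and the first speciation level}

Throughout,
\[
t:=1/\eta,\qquad h:=d^{1/5},
\]
and $c,C$ denote positive universal constants, which may change from line to line. We work in the variance-exploding frame, which has the same density speciations as the Ornstein--Uhlenbeck one~\cite[Sect.~2]{CM}. The posterior is $\pi_{x,\eta}(dy)\propto e^{-t|x-y|^2/2}p_0(dy)$, with mean $m_\eta(x)$ and covariance $C_\eta(x)$. Differentiating $\varphi_\eta:=\log p_\eta$ gives Tweedie's identities
\begin{equation}\label{eq:tweedie}
S_\eta(x):=\nabla\varphi_\eta(x)=\frac{m_\eta(x)-x}{\eta},\qquad
H_\eta(x):=\nabla^2\varphi_\eta(x)=\frac{C_\eta(x)-\eta I_d}{\eta^2}.
\end{equation}

\begin{definition}
The \emph{first speciation level} of $p_0$ is
\[
\eta_1(p_0):=\sup\{\eta>0:\ p_\eta\text{ has more than one local maximum}\},\qquad \sup\emptyset:=0.
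\]
\end{definition}

A law is \emph{isotropic} if it has mean zero and identity covariance. Log-concave laws may be supported on an affine subspace. Log-concavity is preserved by affine images, by convolution, and by multiplication with a log-concave function. In particular, every posterior of a log-concave law is log-concave.

\subsection{Tools from convex geometry}

We use the following known results.
\begin{enumerate}[label=(L\arabic*)]
\item \emph{Thin shell}~\cite{KLthin}. The constant
\[
\Theta:=\sup\Bigl\{\tfrac1k\Var|X|^2:\ k\ge1,\ X\text{ isotropic and log-concave in }\R^k\Bigr\}
\]
is finite. A centered exponential variable shows that $\Theta\ge8$, and $\Theta=8$ by~\cite{CK}. Our proofs do not use this value.
\item \emph{Slicing}~\cite{KLslice}. A log-concave density $g$ on $\R^k$ with covariance $A$ satisfies $\|g\|_\infty\le C^k(\det A)^{-1/2}$.
\item \emph{Moments of polynomials}~\cite{CW}. Under a log-concave law, a polynomial $Q$ of degree at most $j\in\{1,2\}$ with $\E Q^2=1$ satisfies $\E|Q|^{1/j}\ge c$ and $\E\exp(c|Q|^{1/j})\le2$.
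\item \emph{Skewness}~\cite{BE}. A centered log-concave real variable satisfies $|\E Y^3|\le2(\E Y^2)^{3/2}$. Consequently, if $\E Y^2\le1$, then
\begin{equation}\label{eq:mgf}
\E e^{uY}\le(1-|u|)^{-1},\qquad |u|<1.
\end{equation}
Indeed, for bounded $Y$ the function $\kappa(u)=\log\E e^{uY}$ satisfies $|\kappa'''|\le2(\kappa'')^{3/2}$, hence $\kappa''(u)\le(1-|u|)^{-2}$, and we integrate twice. The general case follows by truncation.
\item \emph{Contraction}~\cite{Caf}. Under a posterior $\pi_{x,\eta}$ of a log-concave law, and for a unit vector $e$, the variable $\sqrt t\,\ip{X-x}{e}$ is distributed as $T(\xi)$, where $\xi\sim\mathcal N(0,1)$ and $T$ is nondecreasing and $1$-Lipschitz. In particular $C_\eta(x)\preceq\eta I_d$, and this variable falls below its mean by $u>0$ or more with probability at most $e^{-u^2/2}$.
\end{enumerate}

\section{The posterior of a single class}\label{sec:posterior}

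In this section $X$ has a centered log-concave law $\mu$ on $\R^d$ with covariance $\Sigma\preceq I_d$, and all posteriors refer to $p_0=\mu$. We set
\begin{equation}\label{eq:ellM}
\ell_\eta(x):=-\log\E e^{-t|X-x|^2/2}-\frac t2\tr\Sigma,\qquad
M_\eta(x):=\max_{|v|=1}\bigl(\E_{\pi_{x,\eta}}\ip Xv^2\bigr)^{1/2}.
\end{equation}
The function $\ell_\eta$ differs from $-\varphi_\eta$ by a constant. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\ell_\eta(x)\le t|x|^2/2 .
\end{equation}

\subsection{Entropy bounds}

\begin{lemma}[Change of measure]\label{lem:transfer}
If $\nu$ is log-concave, $K=\KL(\nu\|\mu)<\infty$ and $Q$ is a polynomial of degree at most $j\in\{1,2\}$, then
$\|Q\|_{L^2(\nu)}\le C(1+K)^j\|Q\|_{L^2(\mu)}$.
\end{lemma}

\begin{proof}
We may assume $\|Q\|_{L^2(\mu)}=1$. The entropy inequality and (L3) for $\mu$ give $c\,\E_\nu|Q|^{1/j}\le K+\log2$. By (L3) for $\nu$, $\|Q\|_{L^2(\nu)}^{1/j}\le C\,\E_\nu|Q|^{1/j}$.
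\end{proof}

\begin{lemma}[Variance of the squared norm]\label{lem:var}
Let $\nu$ be log-concave, with mean $b$ and covariance eigenvalues $a_1\ge\dots\ge a_d$. With $w_k:=\sqrt k-\sqrt{k-1}\le k^{-1/2}$,
\[
\bigl(\Var_\nu|X|^2\bigr)^{1/2}\le\sqrt\Theta\sum_{k=1}^da_kw_k+2|b|\sqrt{a_1}.
\]
\end{lemma}

\begin{proof}
In standardized principal coordinates $U_i$, and with $a_{d+1}=0$, we have $|X-b|^2=\sum_k(a_k-a_{k+1})(U_1^2+\dots+U_k^2)$. Only indices with $a_k>0$ contribute. By (L1) and the triangle inequality, the standard deviation of this sum is at most $\sum_k(a_k-a_{k+1})\sqrt{\Theta k}=\sqrt\Theta\sum_ka_kw_k$. The remaining nonconstant part of $|X|^2$ is $2\ip b{X-b}$.
\end{proof}

\begin{lemma}[Height of the noised density; proof in Appendix~\ref{app}]\label{lem:height}
If $\tr\Sigma\le R$ with $R\ge1$, then $\ell_\eta(x)\ge-CRt^2$ for all $x\in\R^d$ and $\eta>0$.
\end{lemma}

\begin{corollary}[Posterior spread]\label{cor:spread}
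Under the same assumption,
\begin{equation}\label{eq:spread}
\log\E_\mu\Bigl(\frac{d\pi_{x,\eta}}{d\mu}\Bigr)^2\le2\ell_\eta(x)+CRt^2,\qquad
M_\eta(x)\le C\bigl(1+Rt^2+\ell_\eta(x)_+\bigr).
\end{equation}
\end{corollary}

\begin{proof}
The first left-hand side equals $2\ell_\eta(x)-\ell_{\eta/2}(x)$, so Lemma~\ref{lem:height} applies. It dominates $\KL(\pi_{x,\eta}\|\mu)$ by Jensen's inequality. Lemma~\ref{lem:transfer} with $j=1$ then gives the second bound.
\end{proof}

\subsection{Sharp bound on the displacement}

We now identify the coefficient of $dt^2$ in \eqref{eq:spread} at the scale $\eta\asymp h^2$.

\begin{proposition}[Maximal displacement]\label{prop:upper}
Fix $s>0$. As $d\to\infty$, uniformly in $\mu$, in $\eta\ge s^2h^2$ and in $|x|\le2\sqrt\eta$,
\[
M_\eta(x)\le\frac{\Theta d}{16\eta^2}+o(h).
\]
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1/4)$. Implied constants may depend on $s$ and $\delta$. Let
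\[
W:=\tfrac12(\tr\Sigma-|X|^2),\qquad \Lambda(t,\theta):=\log\E e^{tW+\ip\theta X}\qquad(t\ge0,\ |\theta|<1),
\]
and let $\mu_{t,\theta}$ be the corresponding tilted law, which is log-concave. The function $\Lambda$ is jointly convex, and $\Lambda\ge0$ by Jensen's inequality. We work in the range $0\le t\le(sh)^{-2}$, $|\theta|\le1-\delta$, where $dt^2=O(h)$.

\smallskip
\emph{Entropy of the tilts.} Lemma~\ref{lem:height} gives $\Lambda(t',0)\le Cdt'^2$ for all $t'\ge0$, and \eqref{eq:mgf} gives $\Lambda(0,\theta')\le-\log(1-|\theta'|)$. Put $\epsilon=\delta^2/2$. The point $(1+\delta)(t,\theta)$ is the convex combination, with weights $\epsilon$ and $1-\epsilon$, of
\[
\Bigl(\frac{1+\delta}{\epsilon}\,t,\,0\Bigr)\qquad\text{and}\qquad\Bigl(0,\,\frac{1+\delta}{1-\epsilon}\,\theta\Bigr).
\]
The last vector has norm at most $(1-\delta^2)/(1-\epsilon)<1$. Convexity and $\Lambda\ge0$ therefore give
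\begin{equation}\label{eq:K}
\KL(\mu_{t,\theta}\|\mu)=t\,\partial_t\Lambda+\ip\theta{\nabla_\theta\Lambda}-\Lambda
\le\frac1\delta\Lambda\bigl((1+\delta)t,(1+\delta)\theta\bigr)=O(1+dt^2)=O(h).
\end{equation}

\emph{Curvature in $t$.} Let $b$ be the mean of $\mu_{t,\theta}$ and $a_1\ge\dots\ge a_d$ its covariance eigenvalues. By \eqref{eq:K} and Lemma~\ref{lem:transfer}, $|b|$ and $\sqrt{a_1}$ are $O(h)$. Let $P$ project onto the first $k$ eigenvectors. Under $\mu$, the variable $|PX|^2$ has mean at most $k$ and, by Lemma~\ref{lem:var}, variance at most $\Theta k$. Lemma~\ref{lem:transfer}, applied to $|PX|^2-\E_\mu|PX|^2$, yields
\[
a_1+\dots+a_k\le k+O(h^2)\sqrt k=\sum_{i\le k}\bigl(1+O(h^2)w_i\bigr).
\]
The $w_k$ decrease, so summation by parts gives
\[
\sum_ka_kw_k\le\sum_kw_k+O(h^2)\sum_kw_k^2=\sqrt d+O(h^2\log d).
\]
Since $h^2\log d=o(\sqrt d)$, Lemma~\ref{lem:var} shows that, for large $d$,
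\begin{equation}\label{eq:curv}
\partial_t^2\Lambda(t,\theta)=\tfrac14\Var_{\mu_{t,\theta}}|X|^2\le a:=\tfrac14(1+\delta)\Theta d .
\end{equation}
At $t=0$ we have $\Lambda(0,\theta)=O(1)$, and the entropy in \eqref{eq:K} is $O(1)$. Lemma~\ref{lem:transfer} with $Q=W$ then gives $\partial_t\Lambda(0,\theta)=O(\sqrt d)$. As $t\sqrt d=O(\sqrt h)$, we obtain
\begin{equation}\label{eq:Lup}
\Lambda(t,\theta)\le\tfrac12at^2+O(\sqrt h).
\end{equation}

\emph{Midpoint inequality.} Let $|\theta|\le2\delta$, $|\theta'|\le1-\delta$ and $b=\nabla_\theta\Lambda(t,\theta)$. Put $D:=\Lambda(t,\theta)-\frac t2\partial_t\Lambda(t,\theta)$. By \eqref{eq:curv},
\[
0\le\Lambda(t/2,\theta)\le D+\tfrac18at^2 .
\]
By joint convexity and \eqref{eq:Lup},
\[
D+\ip{\theta'-\theta}b\le\Lambda(t/2,\theta')\le\tfrac18at^2+O(\sqrt h).
\]
We eliminate $D$ and take $\theta'$ of norm $1-\delta$ in the direction of $b$. This gives
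\begin{equation}\label{eq:mean}
|\nabla_\theta\Lambda(t,\theta)|\le B:=\frac{at^2/4+O(\sqrt h)}{1-3\delta}\qquad\text{for all }|\theta|\le2\delta .
\end{equation}

\emph{Second moment.} We have $\pi_{x,\eta}=\mu_{t,tx}$, and $|tx|\le2\sqrt t\le\delta$ for large $d$. For a unit vector $v$, \eqref{eq:mean} gives
\[
\log\E_{\pi_{x,\eta}}e^{\pm\delta\ip Xv}=\Lambda(t,tx\pm\delta v)-\Lambda(t,tx)\le\delta B .
\]
Hence $\pi_{x,\eta}(|\ip Xv|>B+u)\le2e^{-\delta u}$ for $u>0$, and
\[
M_\eta(x)\le B+\frac2\delta=\frac{1+\delta}{1-3\delta}\,\frac{\Theta dt^2}{16}+O(\sqrt h).
\]
Since $dt^2\le h/s^4$ and $\delta$ is arbitrary, the claim follows.
\end{proof}

\subsection{A class that attains the bound}

The posterior favors points of small norm. In the next construction the norm of the transverse coordinates shrinks along the exponential tail of one axial coordinate. The posterior therefore moves far into that tail.

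\begin{proposition}[Extremal class]\label{prop:example}
Fix $s>0$. There are numbers $\Theta_0\le\Theta$, arbitrarily close to $\Theta$, with the following property. For all large $d$ there is an isotropic log-concave vector $X$ in $\R^d$ such that, for $\eta=s^2h^2$ and every fixed $A>0$,
\[
\frac{\ip X{e_1}}h\longrightarrow\frac{\Theta_0}{16s^4}\qquad\text{in $\pi_{x,\eta}$-probability, uniformly in }|x|\le Ah .
\]
\end{proposition}

\begin{proof}
Choose a compactly supported isotropic log-concave law $\mu_0$ on some $\R^k$ for which $\Theta_0:=\frac1k\Var_{\mu_0}|z|^2$ is as close to $\Theta$ as desired. Compact support is obtained by conditioning on a large ball and standardizing again. Implied constants may depend on $\mu_0$, $s$ and $A$.

Let $N=\lfloor(d-1)/k\rfloor$, $n=kN$ and $\mathsf P=\mu_0^{\otimes N}$. For $z=(z_1,\dots,z_N)\in\R^n$ set
\[
W(z):=\frac{n-|z|^2}2,\qquad a:=\Var_{\mathsf P}W=\frac{\Theta_0n}4,\qquad m:=\frac{at^2}4,\qquad w(y):=at+\frac{2y}t .
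\]
Then $m/h\to\Theta_0/(16s^4)$. Let $(Y,Z)$ have the law
\begin{equation}\label{eq:class}
\frac1{\mathcal Z}\,e^y\,\mathbf 1\{0\le y\le m,\ W(z)\ge w(y)\}\,dy\,\mathsf P(dz).
\end{equation}
It is log-concave, because $W$ is concave and $w$ is affine.

\smallskip
\emph{The axial marginal.} Under $\mathsf P$, $W$ is a sum of $N$ independent, identically distributed, bounded, centered variables. Cram\'er's theorem~\cite[Ch.~VIII]{Pet} states that $\mathsf P(W\ge u\sqrt a)$ is asymptotic to the standard Gaussian tail at $u$, uniformly for $0\le u\le o(N^{1/6})$. Here $w(y)/\sqrt a\asymp N^{1/10}$. Thus, uniformly in $y\in[0,m]$,
\begin{equation}\label{eq:cramer}
\mathsf P(W\ge w(y))=\frac{(1+o(1))\sqrt a}{\sqrt{2\pi}\,w(y)}\,e^{-w(y)^2/(2a)},\qquad
\frac{w(y)^2}{2a}=2m+2y+\frac{y^2}{2m}.
\end{equation}
The density of $Y$ on $[0,m]$ is therefore proportional to $(1+o(1))\,e^{-y-y^2/(2m)}/(1+y/(2m))$. By dominated convergence, $\E Y\to1$ and $\Var Y\to1$. Moreover $\mathcal Z\ge e^{-O(h)}$, so the law of $Z$ has density at most $e^{O(h)}$ with respect to $\mathsf P$.

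\smallskip
\emph{Isotropic position.} Let $\bar Z=\frac1N\sum_iZ_i$. Form the contrasts $\widetilde Z_j=\sum_io_{ji}Z_i$, $1\le j<N$, where the vectors $o_j$ are an orthonormal basis of $(1,\dots,1)^\perp\subset\R^N$. By exchangeability, the contrasts are centered and are uncorrelated with each other and with $(Y,\bar Z)$. Their common covariance is $\Gamma=\frac12\E(Z_1-Z_2)(Z_1-Z_2)^\top$.

Relative entropy with respect to a product measure is superadditive. Hence the law of $(Z_1,Z_2)$ has entropy $O(h/N)=O(h^{-4})$ relative to $\mu_0^{\otimes2}$. Pinsker's inequality and the bounded support give $\Gamma=I_k+O(h^{-2})$.

Let $U$ be an isotropic, invertible affine image of $(Y,\bar Z)$ with first coordinate $(Y-\E Y)/\sqrt{\Var Y}$, extended by $d-1-n$ independent standard Gaussians. Its dimension is at most $2k$. The vector
\[
X:=\bigl(U,\ \Gamma^{-1/2}\widetilde Z_1,\ \dots,\ \Gamma^{-1/2}\widetilde Z_{N-1}\bigr)
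\]
is isotropic and log-concave in $\R^d$. Denote its law by $\mu$.

\smallskip
\emph{The posterior weight.} We have $|X-x|^2=\mathrm{const}-2W(Z)+\mathcal E$, where
\[
\mathcal E=|U|^2-2\ip xX-N\bar Z^\top\Gamma^{-1}\bar Z+\sum_{i=1}^N\bigl[Z_i^\top(\Gamma^{-1}-I_k)Z_i-\tr(\Gamma^{-1}-I_k)\bigr].
\]
Let $\mathcal G$ be the event that each of these four terms has modulus at most $h^{5/2}$. For some $c'>0$ and large $d$, the first two conditions fail with $\mu$-probability at most $e^{-c'h^{5/4}}$, by \eqref{eq:mgf}. By Hoeffding's inequality, the last two fail with $\mathsf P$-probability at most $e^{-c'h^{5/2}}$, and passing from $\mathsf P$ to $\mu$ costs a factor $e^{O(h)}$. Thus $\mu(\mathcal G^c)\le2e^{-c'h^{5/4}}$. By Cauchy--Schwarz, \eqref{eq:jensen} and \eqref{eq:spread},
\[
\pi_{x,\eta}(\mathcal G^c)\le\mu(\mathcal G^c)^{1/2}e^{O(h)}\to0 .
\]
On $\mathcal G$, the density $d\pi_{x,\eta}/d\mu$ is a constant multiple of $e^{tW+O(\sqrt h)}$.

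\smallskip
\emph{Location of the posterior.} By \eqref{eq:cramer},
\[
J(y):=y+tw(y)-\frac{w(y)^2}{2a}=\frac{5m}2-\frac{(m-y)^2}{2m}.
\]
For $\lambda=w(y)/a\in[t,3t/2]$ we have $\log\E_{\mathsf P}e^{\lambda W}=a\lambda^2/2+O(N\lambda^3)$, and $N\lambda^3\to0$. Therefore
\[
e^y\,\E_{\mathsf P}\bigl[e^{tW};\,W\ge w(y)\bigr]\le e^{y+(t-\lambda)w(y)}\,\E_{\mathsf P}e^{\lambda W}=e^{J(y)+o(1)} .
\]
For fixed $\varepsilon\in(0,1)$ it follows that
\[
\mathcal Z\,\E_\mu\bigl[e^{tW};\,Y\le(1-\varepsilon)m\bigr]\le m\,e^{J(m)-\varepsilon^2m/2+o(1)} .
\]
The event $\{Y\ge m-1\}$ has $\mu$-probability at least $e^{-O(h)}$, so for large $d$ at least half of it lies in $\mathcal G$. On this event $tW\ge tw(m)-2$. Using \eqref{eq:cramer} again,
\[
\mathcal Z\,\E_\mu\bigl[e^{tW};\,\mathcal G\bigr]\ge e^{J(m)-O(\log h)} .
\]
Dividing the two estimates gives
\[
\pi_{x,\eta}\bigl(Y\le(1-\varepsilon)m\bigr)\le\pi_{x,\eta}(\mathcal G^c)+e^{-\varepsilon^2m/2+O(\sqrt h)}\to0 .
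\]
Since $Y\le m$ and $\ip X{e_1}=(Y-\E Y)/\sqrt{\Var Y}$, this proves the claim.
\end{proof}

\section{The first speciation level}\label{sec:first}

Let $p_0=\sum_j\alpha_jp_j$ be a finite mixture of log-concave classes, with class posteriors $\pi^{(j)}_{x,\eta}$. The following criterion involves neither the weights nor the number of classes.

\begin{lemma}[A criterion for unimodality]\label{lem:unimodal}
Suppose that $\E_{\pi^{(j)}_{x,\eta}}\ip Xv^2<\eta$ for all $j$, all unit vectors $v$ and all $|x|\le\sqrt\eta$. Then $p_\eta$ has exactly one critical point, and it is a nondegenerate maximum.
\end{lemma}

\begin{proof}
The posterior of $p_0$ is a convex combination of the class posteriors. Hence $C_\eta(x)\prec\eta I_d$ on the ball $|x|\le\sqrt\eta$, and $H_\eta\prec0$ there by \eqref{eq:tweedie}.

On the boundary sphere, each class posterior mean has norm less than $\sqrt\eta=|x|$. By \eqref{eq:tweedie}, the noised log-density of each class has negative radial derivative there. These functions are concave, so their radial derivatives remain negative outside the ball. The same then holds for $p_\eta$. All critical points thus lie in the ball, which contains at most one of them, and the global maximum is one.
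\end{proof}

\begin{theorem}[Earliest speciation]\label{thm:main}
Fix $r\ge0$, and let $s_r>r$ be the solution of
\[
s_r=r+\frac{\Theta}{16\,s_r^4}.
\]
Let $\mathcal M_d(r)$ be the set of finite mixtures of log-concave laws on $\R^d$, each with covariance at most $I_d$ and mean of norm at most $rd^{1/5}$. Then, as $d\to\infty$,
\[
\sup_{p_0\in\mathcal M_d(r)}\eta_1(p_0)=\bigl(s_r^2+o(1)\bigr)\,d^{2/5}.
\]
The same holds if the supremum is restricted to two equally weighted, mirror-image classes with identity covariance. In particular, for isotropic classes the supremum is $(1+o(1))(\Theta d/16)^{2/5}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $s>s_r$, and let $\eta\ge s^2h^2$ and $|x|\le\sqrt\eta$. Every class mean has norm at most $rh<\sqrt\eta$, so $x$ lies within $2\sqrt\eta$ of it. We apply Proposition~\ref{prop:upper} to each class after centering it. For large $d$,
\[
\bigl(\E_{\pi^{(j)}_{x,\eta}}\ip Xv^2\bigr)^{1/2}\le\Bigl(r+\frac\Theta{16s^4}+o(1)\Bigr)h<sh\le\sqrt\eta .
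\]
Lemma~\ref{lem:unimodal} gives $\eta_1(p_0)\le s^2h^2$.

\smallskip
\emph{Lower bound.} Fix $0<s<s_r$ and let $\eta=s^2h^2$. Take $X$ from Proposition~\ref{prop:example}, with $\Theta_0$ so close to $\Theta$ that $r+\Theta_0/(16s^4)>s$. Let $p_+$ be the law of $X+rhe_1$, let $p_-$ be its reflection in $e_1^\perp$, and let $p_0=\frac12(p_++p_-)$. Below, $\ell_\eta$ and $\pi$ refer to the centered vector $X$.

Suppose that $p_\eta$ attains its global maximum at a point $x\in e_1^\perp$, and put $x'=x-rhe_1$. On $e_1^\perp$ the two noised class densities coincide. Thus $p_\eta(x)\ge p_\eta(0)$ and \eqref{eq:jensen} give
\[
\ell_\eta(x')\le\ell_\eta(-rhe_1)\le r^2/(2s^2).
\]
By Corollary~\ref{cor:spread}, the mean of $\pi_{x',\eta}$ has norm $O(h)$. Since $x$ is critical, it equals the projection of this mean onto $e_1^\perp$. Hence $|x'|=O(h)$, and Proposition~\ref{prop:example} applies at $x'$.

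The two class posteriors at $x$ are mirror images with equal weights. The posterior variance of the mixture along $e_1$ is therefore
\[
\E_{\pi_{x',\eta}}\bigl(\ip X{e_1}+rh\bigr)^2\ge\Bigl(r+\frac{\Theta_0}{16s^4}-o(1)\Bigr)^2h^2>\eta
\]
for large $d$. By \eqref{eq:tweedie} this is impossible at a maximum. So every global maximum lies off $e_1^\perp$, and its mirror image is a second one. Hence $\eta_1(p_0)\ge s^2h^2$.
\end{proof}

\begin{remark}[Gaussian classes]
For a centered Gaussian class with $\Sigma\preceq I_d$, the posterior has mean $\Sigma(\Sigma+\eta I_d)^{-1}x$ and covariance smaller than $I_d$. Thus $M_\eta(x)<\sqrt2$ for $|x|\le2\sqrt\eta$. By Lemma~\ref{lem:unimodal}, a mixture of such classes with means of norm at most $\rho$ satisfies $\sqrt{\eta_1}\le\rho+\sqrt2$. The term $\Theta/(16s_r^4)$ in Theorem~\ref{thm:main} is therefore the cost of passing from Gaussian to log-concave classes.
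\end{remark}

\begin{remark}[Speciation without commitment]\label{rem:info}
For $r=0$ the two classes in the proof differ only by the sign of a coordinate with second moment one. Compare each noised class with the noised law obtained by setting this coordinate to zero. By convexity of relative entropy, each divergence is at most $1/(2\eta)$. The mutual information between the class and the noisy sample is then at most $1/(2\eta)$. At a level where the density already has two modes, this information is only $O(d^{-2/5})$.
\end{remark}

If the constant is not needed, $d$ can be replaced by an effective dimension and no limit is required.

\begin{proposition}[A bound in every dimension]\label{prop:finite}
There is a universal $C_0$ with the following property. Suppose that each class is log-concave, with mean of norm at most $\rho$, covariance $\Sigma_j\preceq\lambda I_d$ and $\tr\Sigma_j\le\lambda R$, where $\lambda>0$ and $R\ge1$. Then $p_\eta$ has exactly one critical point whenever $\sqrt\eta\ge\rho+C_0\sqrt\lambda\,R^{1/5}$.
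\end{proposition}

\begin{proof}
By scaling, let $\lambda=1$, and take $C_0\ge1$, so that $Rt^2\le R^{1/5}$. For a centered class and $|x|\le2\sqrt\eta$, \eqref{eq:jensen} gives $\ell_\eta(x)\le2$. Then \eqref{eq:spread} gives $M_\eta(x)\le4CR^{1/5}$. Lemma~\ref{lem:unimodal} applies once $C_0>4C$.
\end{proof}

\begin{remark}[Where to start a numerical search]
Let $p_0$ be centered with covariance $\Sigma\ne0$, and let its log-concave classes have weights at least $\alpha$. The second-moment matrix of each class is at most $\Sigma/\alpha$, so
\[
\eta_1(p_0)\le C\alpha^{-1}\,\lambda_{\max}(\Sigma)^{3/5}(\tr\Sigma)^{2/5}.
\]
For balanced classes, a multiple of $\lambda_{\max}$ is thus a safe starting level when $\tr\Sigma/\lambda_{\max}$ is bounded. By Theorem~\ref{thm:main}, no fixed multiple is safe in general.
\end{remark}

\section{Response of a single mode to score errors}\label{sec:gain}

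We now let $p_0$ be one centered log-concave density with covariance at most $I_d$. Let $x_\eta$ be a maximum point of $p_\eta$, and set
\[
\gamma:=1-t\,\lambda_{\max}\bigl(C_\eta(x_\eta)\bigr)\ge0,\qquad G_\eta:=1/\gamma .
\]
If $\gamma>0$, then $G_\eta=\|(\eta H_\eta(x_\eta))^{-1}\|$ by \eqref{eq:tweedie}. A score error $\delta S$ moves the mode by $-H_\eta^{-1}\delta S$ to first order, so $\eta G_\eta$ is the gain studied in~\cite[Sect.~7]{CM}. For the standard Gaussian it equals $1+\eta$.

\begin{theorem}[Worst-case gain]\label{thm:gain}
Let $d\ge3$, $\eta>0$ and
\[
\Psi:=\frac{d^2}{\eta(1+\eta)^4}.
\]
\begin{enumerate}[label=(\roman*)]
\item For every log-concave density on $\R^d$ with covariance at most $I_d$, the mode $x_\eta$ is unique and nondegenerate, and $G_\eta\le Ce^{C\Psi}$.
\item There is a compactly supported isotropic log-concave density on $\R^d$ with $G_\eta\ge\frac12e^{c\Psi}$.
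\end{enumerate}
\end{theorem}

\subsection{Upper bound}

We show that a small value of $\gamma$ forces a long plateau of $p_\eta$, and then we bound the length of a plateau. The first step is in the spirit of the stability theory for Caffarelli's theorem~\cite{DF}.

\begin{lemma}[Propagation of flatness]\label{lem:flat}
Let $e$ be a unit top eigenvector of $C_\eta(x_\eta)$. For every $u\ge0$,
\[
\varphi_\eta(x_\eta)-\varphi_\eta(x_\eta+u\sqrt\eta\,e)\le u\sqrt\gamma\,\exp(u^2/2).
\]
\end{lemma}

\begin{proof}
Under the posterior at $x_\eta$, write $\sqrt t\,\ip{X-x_\eta}e=T(\xi)$ as in (L5). This variable has mean zero and variance $1-\gamma$. The function $Q(\xi):=\xi-T(\xi)$ is nondecreasing with mean zero, so $\E TQ\ge0$. From $1=\E(T+Q)^2$ we obtain $\E Q^2\le\gamma$. A Gaussian shift and Jensen's inequality give
\begin{align*}
\varphi_\eta(x_\eta+u\sqrt\eta\,e)-\varphi_\eta(x_\eta)
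&=\log\E\exp\bigl(uT(\xi)-u^2/2\bigr)=\log\E\exp\bigl(-uQ(\xi+u)\bigr)\\
&\ge-u\,\E\bigl[Q(\xi)\exp(u\xi-u^2/2)\bigr].
\end{align*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}[Size of a plateau]\label{lem:plateau}
If $\varphi_\eta(x)\ge\varphi_\eta(x_\eta)-1$, then $|x|\le L_0:=C\bigl(\sqrt\eta+d/(1+\eta)^2\bigr)$.
\end{lemma}

\begin{proof}
Let $\eta\ge1$. We have $\ell_\eta(x)\le\ell_\eta(0)+1\le1$, so $|m_\eta(x)|\le C(1+dt^2)$ by Corollary~\ref{cor:spread}. Since $H_\eta\succeq-tI_d$,
\[
1\ge\varphi_\eta\bigl(x+\eta S_\eta(x)\bigr)-\varphi_\eta(x)\ge\tfrac\eta2|S_\eta(x)|^2 .
\]
Hence $|x-m_\eta(x)|=\eta|S_\eta(x)|\le\sqrt{2\eta}$, which proves the claim.

Let $\eta\le1$ and $x\ne0$, and put $\epsilon=1/(d+1)$ and $v=x/|x|$. Log-concavity gives $p_\eta((1-\epsilon)y+\epsilon x)\ge e^{-\epsilon}p_\eta(y)$ for all $y$. The density $p_\eta$ is centered, with covariance at most $2I_d$. A change of variables gives
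\[
2\ge(1-\epsilon)^de^{-\epsilon}\int\ip{(1-\epsilon)y+\epsilon x}v^2p_\eta(y)\,dy\ge e^{-2}\epsilon^2|x|^2 .
\]
Thus $|x|\le Cd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}(i)]
By Lemma~\ref{lem:plateau}, $|x_\eta|\le L_0$, and $\varphi_\eta$ drops by more than $1$ at distance $3L_0$ from $x_\eta$. Lemma~\ref{lem:flat} with $u=3L_0/\sqrt\eta$ gives $1\le u^2\gamma\exp(u^2)$. Hence $\gamma>0$ and $\log G_\eta\le2u^2\le C(1+\Psi)$. A nondegenerate maximum of a concave function is unique.
\end{proof}

\subsection{A class with an almost flat mode}

As in Proposition~\ref{prop:example}, shrinking transverse sections draw the mode into the tail of an axial coordinate. We add one coordinate whose range grows along this tail.

\begin{proof}[Proof of Theorem~\ref{thm:gain}(ii)]
\emph{Construction.} Set
\[
n:=d-2,\qquad b:=\frac n{8(1+\eta)},\qquad L:=\frac{b^2}{4n}=\frac n{256(1+\eta)^2}\le\frac b2 .
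\]
Let $Y$ have density proportional to $ye^{-y-y^2/(2L)}$ on $[0,L]$. Let $V$ be uniform on $[-1,1]$, and let $U$ be uniform on the ball of radius $\sqrt{n+2}$ in $\R^n$, so that $U$ is isotropic. Take the three independent. The vector $(Y,\,YV,\,(1-Y/b)U)$ has density proportional to
\[
e^{-y-y^2/(2L)}(1-y/b)^{-n}\quad\text{on}\quad\bigl\{(y,w,z):\ 0\le y\le L,\ |w|\le y,\ |z|\le(1-y/b)\sqrt{n+2}\bigr\}.
\]
This set is convex. The second derivative of the log-density is $-1/L+n/(b-y)^2\le0$, so the law is log-concave.

Its covariance is $\operatorname{diag}(\sigma_1^2,\sigma_2^2,\sigma_3^2I_n)$. The variable $Y$ is stochastically smaller than a variable with density $ye^{-y}$, so $\E Y^2\le6$. Hence $\sigma_1^2\le6$, $\sigma_2^2\le2$ and $\sigma_3^2\le1$. Let $p_0$ be the law of
\[
X=\bigl(Y/\sigma_1,\ YV/\sigma_2,\ (1-Y/b)U/\sigma_3\bigr).
\]
It is isotropic up to a translation, which does not affect $G_\eta$.

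\smallskip
\emph{Position of the mode.} By symmetry and uniqueness, $x_\eta=(u_*,0,0)$. Along the first axis,
\[
p_\eta(u,0,0)\propto\int_0^LF(y)\,e^{-t(u-y/\sigma_1)^2/2}\,dy,
\]
where
\[
F(y):=e^{-y-y^2/(2L)}\cdot\int_{-y}^ye^{-tw^2/(2\sigma_2^2)}dw\cdot\E e^{-\lambda(y)|U|^2/2},\qquad
\lambda(y):=\frac{t(1-y/b)^2}{\sigma_3^2}\ge\frac t4 .
\]
We claim that $F$ is nondecreasing. The first factor has logarithmic derivative at least $-2$, and the second factor increases. For the third, let $\E_\lambda$ denote expectation for $U$ reweighted by $e^{-\lambda|U|^2/2}$. Integrating the derivative of $q^n(n+2-q^2)e^{-\lambda q^2/2}$ over $0\le q\le\sqrt{n+2}$ gives
\[
n(n+2)=(n+2)\E_\lambda|U|^2+\lambda\E_\lambda\bigl[|U|^2(n+2-|U|^2)\bigr]\le(n+2)(1+\lambda)\E_\lambda|U|^2 .
\]
The logarithmic derivative of the third factor is therefore
\[
\frac{\lambda\,\E_\lambda|U|^2}{b-y}\ge\frac nb\,\frac\lambda{1+\lambda}\ge\frac{8(1+\eta)}{1+4\eta}\ge2 ,
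\]
which proves the claim.

It follows that $\partial_up_\eta(u,0,0)>0$ whenever $\sigma_1u<L/2$. This is clear for $u\le0$. For $u>0$, pair each $y<\sigma_1u$ with $2\sigma_1u-y\le L$, where $F$ is at least as large. Hence $\sigma_1u_*\ge L/2$.

\smallskip
\emph{Curvature at the mode.} Let $\pi$ be the posterior at $x_\eta$. Its mean is $x_\eta$, so $\E_\pi Y\ge L/2$. By (L5),
\[
\pi(Y\le L/4)\le e^{-tL^2/(32\sigma_1^2)}\le e^{-tL^2/192}.
\]
Under $\pi$ and given $Y$, the variable $\sqrt t\,\ip X{e_2}$ is a standard Gaussian conditioned on $[-\beta,\beta]$, where $\beta=\sqrt t\,Y/\sigma_2$. One minus its variance equals
\[
\frac{2\beta e^{-\beta^2/2}}{\int_{-\beta}^\beta e^{-q^2/2}dq}\le e^{-\beta^2/3},
\]
because the denominator is at least $2\beta e^{-\beta^2/6}$ by Jensen's inequality. If $Y\ge L/4$, then $\beta^2/3\ge tL^2/96$. Consequently
\[
\gamma\le1-t\,\E_\pi\ip X{e_2}^2\le2e^{-tL^2/192}.
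\]
Finally, $tL^2\ge c\Psi$ because $n\ge d/3$.
\end{proof}

The large gain is also visible for finite perturbations.

\begin{corollary}[A finite displacement]\label{cor:finite}
For all large $d$ there are an isotropic log-concave law on $\R^d$ and a vector $v$ with $|v|\le e^{-cd^2}$ such that, at $\eta=1$, the field $S_1+v$ has a zero, and every such zero lies at distance at least $cd$ from the mode $x_1$.
\end{corollary}

\begin{proof}
Take the law of Theorem~\ref{thm:gain}(ii), so that $\gamma\le2e^{-cd^2}$. Let $u^2=\frac12\log(1/\gamma)$ and $v=2\gamma^{1/4}e$, with $e$ as in Lemma~\ref{lem:flat}. The zeros of $S_1+v$ are the maximum points of the concave function $\varphi_1+\ip v\cdot$. They exist because $p_0$ has compact support. For such a point $x$, Lemma~\ref{lem:flat} gives
\[
\ip v{x-x_1}\ge\varphi_1(x_1+ue)-\varphi_1(x)+u|v|\ge-u\gamma^{1/4}+u|v|=\tfrac12u|v| .
\]
Thus $|x-x_1|\ge u/2\ge cd$.
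\end{proof}

\section{Discussion and conclusions}\label{sec:discussion}

Log-concavity is enough to bound both the first speciation level and the gain of a single mode, but the bounds depend on the dimension. The modes of $p_\eta$ are determined by the points of a class that have atypically small norm. In a log-concave class these points can lie far out in the tail of one coordinate. At $\eta\asymp d^{2/5}$ the posterior of an isotropic class can move by $\Theta d/(16\eta^2)$ to leading order, and no further. Two mirror-image classes produce two modes once this displacement exceeds $\sqrt\eta$. At lower noise, the same effect can place the mode of a single class on a long plateau.

None of this contradicts the local theory of~\cite{CM}, which concerns a fixed data law. It determines the uniform bounds that can accompany that theory when only log-concavity and second moments are assumed.

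\medskip
\noindent Three questions remain.
\begin{enumerate}[label=(\roman*)]
\item \emph{Type of the bifurcation.} Theorem~\ref{thm:main} locates the first level with two modes. We have not verified the fold or pitchfork nondegeneracy conditions of~\cite{CM} for the extremal mixtures.
\item \emph{Constants.} Theorem~\ref{thm:main} is asymptotic and has no explicit rate. Theorem~\ref{thm:gain} gives the order of the exponent but not its constant.
\item \emph{Effect on generated samples.} Our examples are worst cases for the critical points at a frozen noise level. Remark~\ref{rem:info} shows that a density speciation can occur before the sample reveals its class. It would be useful to know conditions on the classes under which the two levels are comparable.
\end{enumerate}

\appendix
\section{Technical proof: Lemma~\ref{lem:height}}\label{app}

We need a form of the small-ball estimate of~\cite{BM} that allows any center and depends on the trace instead of the dimension. We give a direct proof from (L1), (L2) and (L5).

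\medskip
\noindent\emph{Reduction to even laws.} Let $X'$ be an independent copy of $X$, and let $\xi\sim\mathcal N(0,I_d)$. The identity $e^{-t|z|^2/2}=\E e^{i\sqrt t\ip\xi z}$ and the Cauchy--Schwarz inequality in $\xi$ give
\[
\E e^{-t|X-x|^2/2}\le\bigl(\E e^{-t|X-X'|^2/2}\bigr)^{1/2}.
\]
The vector $U=(X-X')/\sqrt2$ is even and log-concave, with covariance $\Sigma$. Let $\Lambda(t):=\log\E e^{t(\tr\Sigma-|U|^2)/2}$. The last display reads $\ell_\eta(x)\ge-\frac12\Lambda(2t)$. It therefore suffices to prove $\Lambda(t)\le CRt^2$. For $t\ge1$ this follows from $\Lambda(t)\le tR/2$, so let $t\le1$.

We work in the linear span of the support of $U$; the case $U=0$ is trivial. Let $\nu_t$ be the law of $U$ reweighted by $e^{-t|U|^2/2}$. It is even and log-concave. Denote its covariance eigenvalues by $a_1\ge a_2\ge\cdots$, and put
\[
K(t):=\KL(\nu_t\|\nu_0)=t\Lambda'(t)-\Lambda(t).
\]
Then $\Lambda(0)=\Lambda'(0)=0$, $\Lambda''=\frac14\Var_{\nu_t}|U|^2$ and $K'=t\Lambda''$.

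\medskip
\noindent\emph{Eigenvalues of the tilted covariance.} Let $f$ and $g$ be the marginal densities of $\nu_0$ and $\nu_t$ on the span of the first $k$ eigenvectors. The function $V:=\log(f(0)/f)$ is convex and nonnegative, with $V(0)=0$. For $0<\epsilon\le1$ we have $V(\epsilon y)\le\epsilon V(y)$, so $\int e^{-\epsilon V}\le\epsilon^{-k}/f(0)$. Write $\ent(g)=-\int g\log g$. Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
\ent(g)\le\epsilon\,\E_gV+k\log(1/\epsilon)-\log f(0).
\end{equation}
On the other hand,
\[
K\ge\KL(g\|f)=\E_gV-\log f(0)-\ent(g).
\]
Taking $\epsilon=1/2$ in \eqref{eq:gibbs} shows that $\E_gV\le2(K+k)$. Taking $\epsilon=k/(2(K+k))$ then gives
\[
\ent(g)\le k+k\log\bigl(2(1+K/k)\bigr)-\log f(0).
\]
The covariance of $f$ has trace at most $\min(k,R)$, and the Gaussian maximizes entropy. Hence
\[
-\log f(0)\le\ent(f)\le\tfrac k2\log\bigl(2\pi e\min(1,R/k)\bigr).
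\]
By (L2), $\ent(g)\ge-\log\|g\|_\infty\ge\frac k2\log(ca_k)$. Together these bounds give $a_k\le C\min(1,R/k)(1+K/k)^2$. Since also $a_k\le1/t$ by (L5),
\begin{equation}\label{eq:ak}
a_k\le C\min\Bigl(1,\frac Rk\Bigr)+C\min\Bigl(\frac1t,\frac{K^2}{k^2}\Bigr).
\end{equation}

\medskip
\noindent\emph{Differential inequality.} Comparing sums with integrals, \eqref{eq:ak} gives
\[
\sum_ka_kk^{-1/2}\le C\bigl(\sqrt R+K^{1/2}t^{-3/4}\bigr).
\]
By Lemma~\ref{lem:var},
\[
\Lambda''(t)\le C\bigl(R+K(t)\,t^{-3/2}\bigr),\qquad\text{and so}\qquad K'(t)\le C\bigl(Rt+K(t)\,t^{-1/2}\bigr).
\]
The function $t^{-1/2}$ is integrable on $[0,1]$ and $K(0)=0$. Gronwall's inequality therefore gives $K(t)\le CRt^2$ on $[0,1]$. Hence $\Lambda''\le CR$ there, and $\Lambda(t)\le CRt^2$. \qed

\end{document}
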